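# High-rank solutions of LMI hierarchies for ReLU feedback systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time feedback systems with $n$ states, $m$ bias-free rectified linear units (ReLUs), a Hurwitz state matrix and a feedthrough matrix of norm less than one. Magron et al. search for non-decaying rays of such systems with a block-Hankel hierarchy of linear matrix inequalities, whose rank-one solutions certify instability. We study what the solutions of higher rank certify. The hierarchy is feasible at all orders exactly when a non-decaying ray appears after ReLU is replaced by the projection onto some self-dual cone. If $n=1$ or $m\le 3$, this forces a non-decaying ray in the original system. For every other pair $(n,m)$, all orders are feasible on a nonempty open set of exponentially stable systems. From the second order on, rank two certifies instability for all $n$ and $m$, whereas rank three does not.

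## 1 Introduction

Quadratic constraints are a standard tool for analyzing feedback loops that contain neural networks. For ReLU networks, they come from the sign and complementarity conditions describing the graph of the activation [RSL18]. The resulting multipliers give linear matrix inequalities (LMIs) that are sufficient for stability. All static quadratic constraints for repeated ReLUs are described in [NHDS24], and dynamic ones are studied in [NHDS26].

Magron et al. [MEN+24] turn this approach into an instability test. They show that a rank-one solution of the dual LMI yields a trajectory $e^{\lambda t}x$ with $\lambda\ge0$, and they strengthen the dual LMI to a hierarchy with block-Hankel variables. Its size grows only linearly with the order. They prove convergence for a second, larger hierarchy under a genericity assumption, but give no such guarantee for the block-Hankel one. The later instability tests for slope-restricted nonlinearities [GYE+24, GYE+25] also require rank one.

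This paper asks *what the block-Hankel hierarchy detects when its solutions do not have rank one*. Under the standing assumptions of [MEN+24], we show that it detects rays of a vector-valued copy of the system, in which ReLU is replaced by the projection onto a self-dual cone. We then find all the dimensions in which such a ray forces a ray of the original system. They are $n=1$ and $m\le3$.

The case $m=3$ is the unexpected one. The relaxations involve doubly nonnegative matrices of order $2m$, and these are guaranteed to be completely positive only up to order four [BS03]. With three ReLUs there are indeed solutions that are not mixtures of rays. A Brouwer degree argument shows that they still force a ray, possibly with a larger growth rate.

The closest precedent for our lifting is due to Kharitenko and Scherer [KS22]. They prove that the discrete-time O'Shea–Zames–Falb test becomes exact when the plant is repeated and the nonlinearity is allowed to be vector-valued. Solutions of ReLU relaxations are read as configurations of vectors in [RSL18, Zha20], and cone projections are proposed as activations in [Li+23]. The degree we use is a classical invariant in linear complementarity [CPS92, Gow93].

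**Outline and novelty with respect to [MEN+24].** Section 2 recalls the setting and the LMIs of [MEN+24], states the main theorem and introduces the lifted systems. Section 3 characterizes the primal LMI and the limit of the hierarchy through these systems. Section 4 extends the rank-one test to rank two and proves exactness for $n=1$ or $m\le3$. Section 5 shows that both results are sharp. No genericity assumption is used, and all examples are given in exact arithmetic.

**Notation.** We write $M\ge0$ for entrywise nonnegativity, $M\succeq0$ for positive semidefiniteness, and $\mathrm{He}\{M\}=M+M^T$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $i$-th row of a matrix $X$ is $X_i$. Minima of vectors are taken entrywise.

## 2 Problem setting and preliminary results

### 2.1 Problem statement

Let $n,m\ge1$, and let $\Phi$ apply $\phi(\eta)=\max(\eta,0)$ entrywise. We study
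$$\Sigma:\qquad \dot x=Ax+Bw,\qquad w=\Phi(Cx+Dw),\qquad x\in\mathbb R^n,\ w\in\mathbb R^m .$$
**Throughout, $A$ is Hurwitz and $\|D\|<1$.** The second equation has a unique solution $w(x)$. The vector field $f(x)=Ax+Bw(x)$ is Lipschitz and positively homogeneous.

We call $\Sigma$ *stable* if it is globally exponentially stable. A *ray of rate $\lambda$* is a vector $x\ne0$ with $f(x)=\lambda x$. It is *non-decaying* if $\lambda\ge0$, in which case the trajectory $e^{\lambda t}x$ shows that $\Sigma$ is not stable.

Put
$$F=[A\ \ B],\qquad U=[I_n\ \ 0],\qquad F_\lambda=F-\lambda U,\qquad T=\begin{bmatrix}-C&I_m-D\\0&I_m\end{bmatrix},$$
and define a cone of symmetric matrices of order $n+m$ by
$$\mathcal C=\{H\succeq0:\ THT^T\ge0,\ \ (THT^T)_{i,m+i}=0\ \ (i=1,\dots,m)\}.$$
The LMIs of [MEN+24, Sections 3.1 and 4.2] are the following.

**Primal LMI.** Find $P\succ0$, a symmetric $Q\ge0$ and a diagonal $J$ such that
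$$\mathrm{He}\{U^TPF\}+T^T\left(Q+\begin{bmatrix}0&J\\J&0\end{bmatrix}\right)T\prec0. \tag{1}$$

**Relaxation $(\mathrm R_N)$ of order $N\ge1$.** Find $\mathcal H_0,\dots,\mathcal H_{2N-2}\in\mathcal C$, not all zero, such that
$$\tilde H_N=[\mathcal H_{i+j}]_{i,j=0}^{N-1}\succeq0,\qquad F\mathcal H_i=U\mathcal H_{i+1}\ \ (0\le i\le 2N-3),\qquad \mathrm{He}\{F\mathcal H_{2N-2}U^T\}\succeq0 .$$

The *rank* of a solution is that of $\tilde H_N$. A non-decaying ray gives a rank-one solution at every order. We call the hierarchy *exact* for $\Sigma$ if, conversely, feasibility at all orders implies that $\Sigma$ has a non-decaying ray. Our main result settles this property in every dimension.

**Theorem 1.**

(i) *If $n=1$ or $m\le3$, the hierarchy is exact for every $\Sigma$.*

(ii) *If $n\ge2$ and $m\ge4$, there is a nonempty open set of tuples $(A,B,C,D)$ for which $\Sigma$ is stable and $(\mathrm R_N)$ is feasible for every $N$.*

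Part (i) is proved in Section 4 and part (ii) in Section 5.

### 2.2 Lifting to self-dual cones

A cone $K\subset\mathbb R^r$ is *self-dual* if it equals $K^*=\{u:\langle u,v\rangle\ge0\ \forall v\in K\}$. Examples are the orthant and the Lorentz cone $\{(t,u):t\ge\|u\|\}$. By Moreau's theorem [Mor62], the Euclidean projection $\pi_K$ onto such a cone satisfies
$$p=\pi_K(q)\iff p\in K,\quad p-q\in K,\quad\langle p,p-q\rangle=0. \tag{2}$$

Let $\Phi_K$ apply $\pi_K$ to each row of an $m\times r$ matrix. This map is nonexpansive. Hence, for $X\in\mathbb R^{n\times r}$, the equation $W=\Phi_K(CX+DW)$ has a unique solution $W_K(X)$, which is Lipschitz in $X$ with constant $\|C\|/(1-\|D\|)$. Consequently $f_K(X)=AX+BW_K(X)$ has a Lipschitz constant $\ell$ that does not depend on $r$ or $K$.

For a skew-symmetric $\Omega\in\mathbb R^{r\times r}$, we define the *lifted system*
$$\Sigma_{K,\Omega}:\qquad \dot X=f_K(X)-X\Omega .$$
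Rays are defined as before. The original system corresponds to $K=\mathbb R_+$ and $\Omega=0$.

Set $\tau(H)=\mathrm{trace}(UHU^T)$, $\kappa=1+\|C\|^2/(1-\|D\|)^2$ and $L=\kappa\|F\|$.

**Lemma 2.**

(i) *Let $H=\begin{bmatrix}X\\W\end{bmatrix}\begin{bmatrix}X\\W\end{bmatrix}^T$, where $X$ and $W$ have $r$ columns. Then $H\in\mathcal C$ if and only if $W=W_K(X)$ for some self-dual cone $K\subset\mathbb R^r$.*

(ii) *Every $H\in\mathcal C$ satisfies $\mathrm{trace}\,H\le\kappa\,\tau(H)$.*

(iii) *Every solution of $(\mathrm R_N)$ satisfies $\tau(\mathcal H_{i+1})\le L\,\tau(\mathcal H_i)$ and $\mathcal H_0\ne0$.*

*Proof of Lemma 2.* Put $S=W-CX-DW$. Then $THT^T$ is the Gram matrix of $S_1,\dots,S_m,W_1,\dots,W_m$. Thus $H\in\mathcal C$ means that these vectors have pairwise nonnegative inner products and that $S_i\perp W_i$. By (2), this holds if $W=W_K(X)$.

For the converse we use a classical extension argument; see [BF76]. By Zorn's lemma, the $2m$ vectors lie in a maximal set $K$ with pairwise nonnegative inner products. Clearly $K\subset K^*$. Any element of $K^*$ can be added to $K$, so $K=K^*$. Now (2) gives $W=W_K(X)$.

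The Lipschitz bound on $W_K$ gives (ii). Next,
$$\tau(\mathcal H_{i+1})=\mathrm{trace}(F\mathcal H_iU^T)\le\|F\|\,\mathrm{trace}\,\mathcal H_i\le L\,\tau(\mathcal H_i).$$
If $\mathcal H_0=0$, this inequality and (ii) make all the blocks vanish. ∎

## 3 Interpretation of the LMIs

### 3.1 The primal LMI

The lifted systems account for all the conservatism of the primal LMI.

**Theorem 3.** *The primal LMI is feasible if and only if there are $c,\gamma>0$ such that*
$$\|X(t)\|_F\le ce^{-\gamma t}\|X(0)\|_F\qquad(t\ge0) \tag{3}$$
*for all trajectories of all lifted systems $\Sigma_{K,\Omega}$, in all dimensions $r$.*

*Proof of Theorem 3.* Suppose that $P\succ0$ and that the matrix in (1) is $\preceq-\delta I$ with $\delta>0$. Along a lifted trajectory, pair this matrix with the matrix $H\in\mathcal C$ of Lemma 2(i). The multiplier term is nonnegative, and $\mathrm{trace}(X^TPX\Omega)=0$. Hence $\frac{d}{dt}\mathrm{trace}(X^TPX)\le-\delta\|X\|_F^2$, which gives (3).

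Now assume (3). We claim that no nonzero $H\in\mathcal C$ satisfies $\mathrm{He}\{FHU^T\}=0$. Otherwise Lemma 2 provides $K$ and $X\ne0$ such that $Y=f_K(X)$ satisfies
$$YX^T+XY^T=0 .$$
We factor this identity in the spirit of [Ran96]. Let $X^\dagger$ be the pseudoinverse, and put $\Pi=X^\dagger X$ and $\Omega_0=X^\dagger Y\Pi$. Multiplying the identity on the right by $(X^\dagger)^T$ shows that the columns of $Y\Pi$ lie in the range of $X$. Hence $X\Omega_0=Y\Pi$. Multiplying also on the left by $X^\dagger$ shows that $\Omega_0$ is skew-symmetric.

For $\eta>0$, define
$$K'=K\times\mathbb R^r_+,\qquad X^\eta=[X\ \ \eta Y],\qquad \Omega^\eta=\begin{bmatrix}\Omega_0&-\eta^{-1}(I-\Pi)\\ \eta^{-1}(I-\Pi)&0\end{bmatrix}.$$
Then $X^\eta\Omega^\eta=[Y\ \ 0]=f_{K'}([X\ \ 0])$. The vector field of $\Sigma_{K',\Omega^\eta}$ therefore has norm at most $\ell\eta\|Y\|_F$ at $X^\eta$.

Write the trajectory starting there as $X^\eta+E(t)$. Since $\langle E,E\Omega^\eta\rangle=0$, Grönwall's inequality gives
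$$\|E(t)\|_F\le\eta\|Y\|_F(e^{\ell t}-1).$$
Fix $t$ with $ce^{-\gamma t}<1$ and let $\eta\to0$. This contradicts (3) and proves the claim.

Let $P$ now range over all symmetric matrices. The left-hand sides of (1) then form a convex cone. If this cone contained no negative definite matrix, separation would give a nonzero $H\succeq0$ having nonnegative inner product with all its elements. Varying $P$, $Q$ and $J$ would give $\mathrm{He}\{FHU^T\}=0$ and $H\in\mathcal C$, against the claim.

Thus (1) holds for some symmetric $P$. Along every nonzero trajectory of $\Sigma$, the function $x^TPx$ decreases strictly and tends to zero. Therefore $P\succ0$. ∎

### 3.2 The limit of the hierarchy

Raising the order eliminates the rotation $\Omega$ but leaves the cone $K$. To quantify this, define
$$\varepsilon=\min\{\mathrm{trace}(F_\lambda HF_\lambda^T):\ 0\le\lambda\le L,\ H\in\mathcal C,\ \tau(H)=1\}.$$
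The minimum is over a nonempty compact set, by Lemma 2.

**Theorem 4.** *The following conditions are equivalent.*

(i) *$(\mathrm R_N)$ is feasible for every $N$.*

(ii) *There are $\lambda\ge0$ and a nonzero $H\in\mathcal C$ with $F_\lambda H=0$.*

(iii) *For some self-dual cone $K\subset\mathbb R^r$ with $r\le m$, the system $\Sigma_{K,0}$ has a non-decaying ray.*

*If they fail, then $\varepsilon>0$, and $(\mathrm R_N)$ is infeasible whenever $4N-6>L^2/\varepsilon$.*

*Proof of Theorem 4.* For $\lambda\ge0$ the matrix $A-\lambda I$ is invertible, so $F_\lambda H=0$ implies $\mathrm{rank}\,H\le m$. For $H$ as in Lemma 2(i), this equation is equivalent to $AX+BW=\lambda X$. Hence (ii) and (iii) are equivalent. If (ii) holds, then $\mathcal H_i=\lambda^iH$ solves every $(\mathrm R_N)$.

Suppose that (ii) fails, so that $\varepsilon>0$. Take a solution of $(\mathrm R_N)$ with $N\ge2$. If $\mathcal H_{i+1}=0$, then $F\mathcal H_i=0$, and hence $\mathcal H_i=0$. Since $\mathcal H_0\ne0$, all the numbers $t_i=\tau(\mathcal H_i)$ are positive. By Lemma 2, the ratios $\lambda_i=t_{i+1}/t_i$ lie in $(0,L]$.

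For $0\le i\le2N-4$, the recursion gives $\mathrm{trace}(F\mathcal H_iU^T)=t_{i+1}$ and $\mathrm{trace}(F\mathcal H_iF^T)=t_{i+2}$. Using $(\lambda_i,\mathcal H_i/t_i)$ in the definition of $\varepsilon$, we obtain
$$\varepsilon\le\frac{t_{i+2}-2\lambda_it_{i+1}+\lambda_i^2t_i}{t_i}=\lambda_i(\lambda_{i+1}-\lambda_i)\le\frac{\lambda_{i+1}^2-\lambda_i^2}{2}.$$
Summation gives $(2N-3)\varepsilon\le L^2/2$. This proves the last assertion, and with it (i) ⇒ (ii). ∎

The proof of the bound does not use $\tilde H_N\succeq0$. Dropping this constraint, the largest one, therefore leaves the limit of the hierarchy unchanged.

## 4 Instability certificates beyond rank one

### 4.1 Solutions of rank two

The first certificate holds for all $n$ and $m$. It restricts only the leading block of the solution.

**Theorem 5.** *Let $N\ge2$. If $(\mathrm R_N)$ has a solution with $\mathrm{rank}\,\mathcal H_0\le2$, then $\Sigma$ has a non-decaying ray. If moreover $\mathcal H_1=\lambda\mathcal H_0$, there is a ray of rate $\lambda$.*

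*Proof of Theorem 5.* We begin with the usual extraction step for moment matrices; compare [EOH09]. Write $\mathcal H_0=YY^T$, where $Y$ has full column rank $r\in\{1,2\}$. Since $\tilde H_N\succeq0$, the range of $\mathcal H_1$ lies in that of $\mathcal H_0$. Hence $\mathcal H_1=Y\Lambda Y^T$ with $\Lambda\succeq0$. After an orthogonal change of the columns of $Y$, we may assume $\Lambda=\mathrm{diag}(\lambda_j)$.

The equation $F\mathcal H_0=U\mathcal H_1$ shows that each column $y_j$ satisfies $F_{\lambda_j}y_j=0$. By (2), it remains to find a column for which, up to sign, $Ty_j\ge0$ and all the products
$$p_{ij}=(Ty_j)_i\,(Ty_j)_{m+i}$$
vanish. Such a column has the form $(x,w(x))$ with $x\ne0$, so it gives a ray of rate $\lambda_j$.

For $r=1$, this follows at once from $\mathcal H_0\in\mathcal C$. For $r=2$, the rows of $TY$ are planar vectors with pairwise nonnegative inner products. They therefore lie in a closed sector of angle $\pi/2$.

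If $\lambda_1=\lambda_2$, we may rotate the columns of $Y$ so that $TY\ge0$. Then $p_{i1}+p_{i2}=0$ forces $p_{i1}=p_{i2}=0$.

If $\lambda_1\ne\lambda_2$, the equations $p_{i1}+p_{i2}=0$ and $\lambda_1p_{i1}+\lambda_2p_{i2}=0$ give the same conclusion. Moreover, a sector of angle $\pi/2$ lies in one of the four closed coordinate half-planes. Thus one of $\pm Ty_1,\pm Ty_2$ is nonnegative. ∎

### 4.2 One state or at most three ReLUs

Together with Theorem 4, the next result proves Theorem 1(i).

**Theorem 6.** *Suppose that $n=1$ or $m\le3$. If some $\Sigma_{K,0}$ has a ray of rate $\lambda\ge0$, then $\Sigma$ has a ray of rate at least $\lambda$.*

We use the following standard facts. A continuous positively homogeneous map $\mathbb R^m\to\mathbb R^m$ that vanishes only at the origin has a Brouwer degree. The degree is constant along homotopies within this class. It equals the sum of the signs of the Jacobian determinants over the preimages of any regular value.

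The main step is geometric.

**Lemma 7.** *Let $W_1,W_2,W_3$ be a basis of $\mathbb R^3$, and let $S_1,S_2,S_3\in\mathbb R^3$. Suppose that the six vectors have pairwise nonnegative inner products and that $W_i\perp S_i$. If the map*
$$\Theta(y)=\big(\min\{\langle W_i,y\rangle,\langle S_i,y\rangle\}\big)_{i=1,2,3}$$
*vanishes only at the origin, then its degree is even.*

*Proof of Lemma 7.* Multiplying any of the six vectors by a positive number preserves the zero set of $\Theta$, and hence its degree. The sum $e$ of the six vectors has positive inner product with each nonzero one. Keeping $e$ fixed, we may thus scale the nonzero vectors into the plane $\langle e,\cdot\rangle=1$.

Their convex hull $\Gamma$ is a two-dimensional polygon. For each $i$ with $S_i\ne0$, call the segment $I_i=[W_i,S_i]$ a *chord*. The chords have three properties.

*(a) Their endpoints lie on the boundary of $\Gamma$.* The functional $\langle S_i,\cdot\rangle$ is nonnegative on $\Gamma$, zero at $W_i$ and positive at $S_i$. The same holds with $W_i$ and $S_i$ exchanged.

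*(b) Any two chords meet.* This is a spherical version of the familiar fact that diameters of a planar set intersect. There is a nontrivial relation $aW_i+bS_i=cW_j+dS_j$. Orthogonality within the pairs and nonnegativity between them give
$$\big\||a|W_i+|b|S_i-|c|W_j-|d|S_j\big\|^2\le\|aW_i+bS_i-cW_j-dS_j\|^2=0 .$$
Pairing with $e$ gives $|a|+|b|=|c|+|d|>0$. Dividing by this number produces a point of $I_i\cap I_j$.

*(c) No edge of $\Gamma$ meets all the chords, and no edge contains a chord.* An edge has the form $\Gamma\cap y^\perp$, where $y\ne0$ and $\langle y,\cdot\rangle\ge0$ on $\Gamma$. A chord that meets the edge has an endpoint on it. If all chords did so, then $\Theta(y)=0$. The second assertion follows from the first and (b).

We next show that there are three chords. If there were at most one, (a) would contradict (c). Suppose that there are exactly two, say $I_1$ and $I_2$. Choose an edge that does not have $W_3$ as a vertex. Its two vertices are endpoints of chords, so it contains one chord or meets both. This contradicts (c).

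The six endpoints are distinct. Indeed, suppose that $I_1$ and $I_2$ share an endpoint $v$. Choose an edge containing $v$ and a vertex $v'\ne v$ of that edge. If $v'$ is an endpoint of $I_1$ or $I_2$, the edge contains that chord. Otherwise $v'$ is an endpoint of $I_3$, and the edge meets all three chords. Both cases contradict (c).

By (c), an edge contains at most two of the six endpoints. With (a), it follows that they are the vertices of a hexagon. By (b), each chord separates the endpoints of each other chord. Hence the chords join opposite vertices, and the indices occur around $\Gamma$ in the order $1,2,3,1,2,3$.

Consider the equation $\Theta(y)=(0,0,1)^T$. A solution is nonnegative on $\Gamma$ and vanishes at an endpoint of $I_1$ and at an endpoint of $I_2$. It is therefore an inner normal of an edge with indices $1,2$. There are exactly two such edges, and the third coordinate fixes the scale of each normal. So there are exactly two solutions.

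Rescale $S_3$, if necessary, so that $\langle W_3,y\rangle\ne\langle S_3,y\rangle$ on both normals. Near each solution, $\Theta$ is then linear, with rows proportional to three distinct vertices of $\Gamma$. These rows are independent. The degree is thus a sum of two terms $\pm1$. ∎

*Proof of Theorem 6.* Let $f_K(X)=\lambda X$ with $X\ne0$.

Suppose first that $n=1$. By (2), $X=X^+-X^-$ with orthogonal $X^+,X^-\in K$, and
$$\pi_K(aX^++bX^-)=\phi(a)X^++\phi(b)X^-\qquad(a,b\in\mathbb R).$$
By uniqueness, $W_K(X)=w(1)X^++w(-1)X^-$. Hence
$$f(1)X^++f(-1)X^-=\lambda X^+-\lambda X^- .$$
So $f(1)=\lambda$ or $f(-1)=-\lambda$, and $\Sigma$ has a ray of rate $\lambda$.

Now let $m\le3$. The lifted ray gives a nonzero $H\in\mathcal C$ with $F_\lambda H=0$ and $\mathrm{rank}\,H\le m$. If $\mathrm{rank}\,H\le2$, apply Theorem 5 to $\mathcal H_i=\lambda^iH$. We may therefore assume $m=\mathrm{rank}\,H=3$.

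For $\mu\ge0$, define
$$M(\mu)=I-D-C(\mu I-A)^{-1}B,\qquad \Theta_\mu(w)=\min\{w,M(\mu)w\}. \tag{4}$$
If $w\ne0$ and $\Theta_\mu(w)=0$, then $x=(\mu I-A)^{-1}Bw$ satisfies $w=w(x)$. Thus $x$ is a ray of rate $\mu$.

Suppose that no ray has rate at least $\lambda$. Then $\Theta_\mu$ vanishes only at the origin for every $\mu\ge\lambda$. The same is true of $\min\{w,(I-\theta D)w\}$ for $0\le\theta\le1$, because a zero satisfies $w^T(I-\theta D)w=0$. Letting $\mu$ increase to infinity and then $\theta$ decrease from one to zero joins $\Theta_\lambda$ to the identity. Hence $\deg\Theta_\lambda=1$.

Factor $H$ as in Lemma 2(i) with three columns. Since $X=(\lambda I-A)^{-1}BW$, the matrix $W$ is invertible and $S=W-CX-DW=M(\lambda)W$. The map
$$y\longmapsto\Theta_\lambda(Wy)=\min\{Wy,Sy\}$$
has degree $\pm1$. This contradicts Lemma 7. ∎

### 4.3 An example with three ReLUs

Let $\mathbf 1\in\mathbb R^3$ be the all-ones vector, and take
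$$A=-I_3,\qquad B=2I_3-\tfrac23\mathbf 1\mathbf 1^T,\qquad C=I_3,\qquad D=0 .$$
Here $M(0)$ is, up to scale, a classical example of Murty [Mur72].

Let $u_1,u_2,u_3$ be planar unit vectors with sum zero. The projection of $X_i=(0,2u_i)$ onto the Lorentz cone is $W_i=(1,u_i)$, and $AX+BW=0$. This gives a rank-three $H\in\mathcal C$ with $FH=0$.

Consider a non-decaying ray of $\Sigma$. It has $k\ge1$ positive coordinates. Summing $(1+\lambda)x=B\Phi(x)$ over them gives $\lambda=1-2k/3$. Hence $k=1$, $\lambda=1/3$, and $x=(1,-\frac12,-\frac12)$ up to scaling and permutation. There is no ray of rate zero, so the increase of the rate in Theorem 6 can be strict.

To promote rank one, [MEN+24] minimizes $\mathrm{trace}\,\tilde H_N$ subject to $\tau(\mathcal H_0)=1$. A rank-one solution comes from a non-decaying ray, so in this example its trace is at least $5/3$. The solution with $\mathcal H_0=H/12$ and all other blocks zero has trace $3/2$. Thus trace minimization returns rank one at no order, whereas Theorem 6 certifies instability from $H$.

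## 5 Stable systems that are feasible at all orders

### 5.1 A planar system with four ReLUs

Consider
$$A=\begin{bmatrix}-\frac14&1\\0&-2\end{bmatrix},\quad B=\begin{bmatrix}4&2&-2&-2\\0&0&2&-2\end{bmatrix},\quad C=\begin{bmatrix}1&0\\0&-1\\1&1\\1&-1\end{bmatrix},\quad D=0. \tag{5}$$
Since $\phi(z)=(z+|z|)/2$ and $A+BC/2=\mathrm{diag}(-\frac14,0)$, the dynamics are
$$\begin{aligned}\dot x_1&=-\tfrac14x_1+2|x_1|+|x_2|-|x_1+x_2|-|x_1-x_2|,\\ \dot x_2&=|x_1+x_2|-|x_1-x_2| .\end{aligned}$$

**Proposition 8.** *The system (5) is stable, and $(\mathrm R_N)$ has a solution of rank three for every $N$.*

In particular, the rank bound in Theorem 5 is optimal. The proof uses a standard consequence of homogeneity.

**Lemma 9.** *If all trajectories of $\Sigma$ tend to zero, then $\Sigma$ is stable, and so is every system with sufficiently close data.*

*Proof of Lemma 9.* Each trajectory starting on the unit sphere has norm less than $1/2$ at some time $t\ge1$. By continuous dependence and compactness, such times can be chosen in a fixed interval $[1,\bar t]$ for all unit initial states and all nearby data. Homogeneity lets us iterate this contraction. The Lipschitz bound controls the trajectory between the chosen times. ∎

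*Proof of Proposition 8.* The axis $x_2=0$ is invariant, and $\dot x_1=-x_1/4$ on it. The system is symmetric under reflection in this axis, so it suffices to consider $x_2>0$. There we have:

| Sector | $f(x)$ | $x_1\dot x_2-x_2\dot x_1$ |
|---|---|---|
| $x_2\le x_1$ | $(-\frac14x_1+x_2,\ 2x_2)$ | $x_2(\frac94x_1-x_2)$ |
| $0\le x_1\le x_2$ | $(\frac74x_1-x_2,\ 2x_1)$ | $2x_1^2-\frac74x_1x_2+x_2^2$ |
| $-x_2\le x_1\le0$ | $(-\frac94x_1-x_2,\ 2x_1)$ | $2x_1^2+\frac94x_1x_2+x_2^2$ |
| $x_1\le-x_2$ | $(-\frac14x_1+x_2,\ -2x_2)$ | $x_2(-\frac74x_1-x_2)$ |

Each expression in the last column is positive on its sector. The polar angle therefore obeys an autonomous equation whose right-hand side is continuous and positive on $(0,\pi)$. Every trajectory thus enters the last sector and stays there. In that sector $\dot x=Ax$, so the trajectory tends to zero. Lemma 9 gives stability.

We now construct equilibria of lifted systems. Let $d$ and $h$ satisfy
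$$d\ge2,\qquad 3(d^2+h^2)=8d-1. \tag{6}$$
Put $\rho=d^2+h^2\ge5$ and $q=1+4\rho=8d+\rho$. Define row vectors in $\mathbb R^4$ by
$$X_1=(4,0,0,0),\qquad X_2=(0,\sqrt q,0,0),$$
$$a_1=(0,0,4,0),\qquad a_2=(1,0,2d,2h),\qquad a_3=a_4=(0,0,4+d,h).$$
Let $Z=CX$, $W_i=(a_i+Z_i)/2$ and $S_i=W_i-Z_i=(a_i-Z_i)/2$. The rows of $AX+BW$ are
$$-\tfrac14X_1+2a_1+a_2-a_3-a_4=0,\qquad a_3-a_4=0 .$$

The squared norms of $a_i$ and $Z_i$ agree: they are $16$, $q$, $16+q$ and $16+q$. Hence $W_i\perp S_i$. The remaining inner products are bounded below as follows.

| $(i,j)$ | Minimum of $\langle a_i\pm Z_i,\ a_j\pm Z_j\rangle$ over the four choices of signs |
|---|---|
| $(1,2)$ | $8d-4$ |
| $(1,3),(1,4)$ | $(16+4d)-16=4d$ |
| $(2,3),(2,4)$ | $(8d+2\rho)-4-q=\rho-4$ |
| $(3,4)$ | $\min\{32,\,2q\}$ |

All these numbers are positive. The Gram matrix $H$ of the rows of $X$ and $W$ therefore lies in $\mathcal C$ and satisfies $FH=0$.

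For $(d,h)=((4+\sqrt{13})/3,\,0)$, condition (6) holds and $H$ has rank three. Taking $\mathcal H_0=H$ and all other blocks zero solves every $(\mathrm R_N)$. ∎

### 5.2 Persistence under perturbation

*Proof of Theorem 1(ii).* Use the preceding construction with $(d,h)=(2,1)$. The rows of $X$ and $W$ now span $\mathbb R^4$. Since $X=-A^{-1}BW$, the matrix $V=WW^T$ is positive definite.

Extend (5) to size $(n,m)$ as follows. Add decoupled states $\dot x_k=-x_k$. Add ReLUs with input $-(w_1+\dots+w_4)/m$ and unused outputs. The extended system is stable, and $\|D\|=2\sqrt{m-4}/m<1$. By Lemma 9, all nearby systems are stable.

Let $M_0$ be the leading $4\times4$ block of the matrix $M(0)$ in (4). For (5),
$$-A^{-1}B=\begin{bmatrix}16&8&-4&-12\\0&0&1&-1\end{bmatrix},$$
so the diagonal of $M_0$ is $(-15,1,4,12)$. Orthogonality of $S_i$ and $W_i$ gives $(M_0V)_{ii}=0$.

Denote nearby data by primes. Define
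$$V'=V-\mathrm{diag}\left(\frac{(M_0'V)_{ii}}{(M_0')_{ii}}\right)_{i=1}^4,\qquad H'=\begin{bmatrix}-A'^{-1}B'\\I_m\end{bmatrix}\begin{bmatrix}V'&0\\0&0\end{bmatrix}\begin{bmatrix}-A'^{-1}B'\\I_m\end{bmatrix}^T .$$
Then $V'$ is close to $V$, so $H'\succeq0$ and $H'\ne0$. Also $F'H'=0$ and $(M_0'V')_{ii}=0$.

In $T'H'T'^T$, the entries $(i,m+i)$ and their transposes vanish by construction. So do the rows and columns with indices $m+j$, $j>4$. At the unperturbed data, all other entries are strictly positive. This follows from the last table and from $S_j=(W_1+\dots+W_4)/m$ for $j>4$. They remain positive for nearby data.

Hence $H'\in\mathcal C$, and Theorem 4 gives feasibility at all orders. ∎

### 5.3 Dependence on the realization

By Theorem 1(ii), genericity of the data cannot restore exactness when $n\ge2$ and $m\ge4$. Our last result shows that spurious solutions can also be attached to any vector field with $n\ge2$, even $\dot x=-x$.

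**Proposition 10.** *Let $n\ge2$. For every $\Sigma$ there is a system with seven additional ReLUs, the same matrix $A$, feedthrough of norm less than one and the same vector field, for which every $(\mathrm R_N)$ is feasible.*

*Proof of Proposition 10.* The functions
$$g_0=\frac{|x_1+x_2|+|x_1-x_2|-|x_1|-|x_2|-\big||x_1|-|x_2|\big|}{2\sqrt2-2},\qquad g_j=|x_j+g_0|-|x_j|\quad(j=1,2)$$
vanish identically. They involve seven distinct absolute values, which we implement by $|v|=v+2\phi(-v)$. Add $b_0g_0+b_1g_1+b_2g_2$ to $f$, with vectors $b_j\in\mathbb R^n$ to be chosen.

The new units are all inactive near $(x_1,x_2)=(2,1)$. Hence the terms of each $g_j$ that are linear in $x$ cancel, and $A$ is unchanged. The new feedthrough matrix is $\mathrm{diag}(D,D_1)$ with $D_1$ strictly triangular. A positive rescaling of the new units makes $\|D_1\|<1$ without changing the vector field or its lifts.

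Let $K\subset\mathbb R^3$ be the Lorentz cone, with orthonormal basis $e_0,e_1,e_2$ and axis $e_0$. In the lift, the absolute value becomes $v+2\pi_K(-v)$. This equals $\|v\|e_0$ for $v\perp e_0$, and it equals $v$ for $v\in K$.

At the state $X$ with rows $e_1,e_2,0,\dots,0$, the lifts of $g_0,g_1,g_2$ thus take the values $e_0,e_1,e_2$. The choice $[b_0\ b_1\ b_2]=-f_K(X)$ makes $X$ an equilibrium of the new lifted system. Lemma 2 then gives condition (ii) of Theorem 4. ∎

## 6 Conclusion

For Hurwitz $A$ and $\|D\|<1$, the primal LMI tests uniform stability over self-dual cones and rotations. The limit of the block-Hankel hierarchy removes the rotations and retains the cones. With one state or at most three ReLUs, a non-decaying lifted ray always forces a true one. In all other dimensions, lifted equilibria occur on an open set of stable systems.

Exactness here concerns rays. Infeasibility at an order $N\ge2$ excludes non-decaying rays, and we do not claim that it excludes oscillatory instability. Our counterexamples do not concern the larger moment-SOS hierarchy of [MEN+24, Section 5] or the rank-one conjecture stated for it. We also leave open whether, for $m\le3$, the data-dependent order in Theorem 4 can be replaced by a bound that depends only on $n$.
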